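# A sharp coupling threshold for chimera states in the mean-field model of two populations of quadratic integrate-and-fire neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how different self- and cross-chemical couplings must be to sustain a chimera state in two populations of identical quadratic integrate-and-fire (QIF) neurons with gap junctions. The setting is the exact mean-field model for infinite populations with Lorentzian voltage distributions and instantaneous synapses. Let $J_s,J_c$ be the chemical couplings and $g_s,g_c>0$ the electrical ones. If $|J_s-J_c|<2\pi\sqrt{g_sg_c}$, we prove that almost every initial state converges exponentially to in-phase synchrony, at any coupling strength and under any bounded, continuous common input. The threshold is exact for every pair of conductances: each larger difference is realized by an inhibitory network that has a stable chimera under a suitable periodic input. For constant input the factor $2\pi$ remains optimal, as we show using excitatory networks with $g_s/g_c\to0$.

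> **In a chimera state, one group of identical neurons fires in unison while another does not. For QIF neurons with electrical and chemical synapses, such states have been located by reducing the network to the Kuramoto model (KM) and continuing its solutions numerically [1]. That approach is limited to weak coupling, and it cannot exclude attractors away from the branches being followed. Here we obtain one inequality between the synaptic strengths that excludes all attracting chimeras of the exact mean-field model, whether periodic or chaotic. We then construct chimeras showing that the inequality cannot be relaxed.**

## I. Introduction

Chimera states were discovered in rings of phase oscillators [2], and their simplest setting consists of two interacting populations [3,4]. In that setting, bifurcations and basins of attraction have been charted with perturbative and numerical methods [4–6]. Related states occur in bipartite networks [7], in populations of Winfree oscillators [8], and in heterogeneous QIF populations with pulses of finite width [9].

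Clusella, Pietras and Montbrió [1] expressed the parameters of the KM in terms of the synaptic strengths of weakly coupled QIF neurons. From numerical phase diagrams they inferred that chimeras require both types of synapses, with $|J_s|\gg g_s$ and $|J_s|>|J_c|$. This leaves open how large the chemical coupling has to be, and which restriction holds beyond weak coupling. We are not aware of an earlier global criterion that excludes chimeras in this model.

We show that the relevant condition is

$$|J_s-J_c|<2\pi\sqrt{g_sg_c}. \tag{1}$$

Our results concern the exact neural mass model (NMM) of the network [10–12], with $g_s,g_c>0$:

1. Under Eq. (1), almost every initial state synchronizes completely, at an explicit exponential rate, for every bounded, continuous common input (Theorem 1).
2. For every $g_s,g_c$, each difference above the threshold is realized by an inhibitory network with a stable chimera. The example uses a periodic input with arbitrarily small relative modulation (Theorem 2).
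3. With constant positive input, stable chimeras of excitatory networks approach the threshold as $g_s/g_c\to0$ (Theorem 3).

We build on several known ideas. The Möbius and hyperbolic structure of oscillator populations is developed in Refs. [13,14]. Deducing almost global convergence from the expansion of a measure is Rantzer's method [15], which was applied to the KM in Ref. [16]. The expansion near synchrony in Section V follows Ref. [4], and stabilizing a system of negative trace by fast modulation is the principle of vibrational control [17].

Section II presents the model, and Section III derives the bound. Section IV extends the NMM to a fully synchronized population. Sections V and VI contain the two constructions, and Section VII discusses their scope.

## II. Two populations of QIF neurons with electrical and chemical synapses

We take the network of Ref. [1], with time in units of the membrane time constant:

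$$\dot V_i^\sigma=(V_i^\sigma)^2+\eta(t)+g_s(v_\sigma-V_i^\sigma)+g_c(v_{\sigma'}-V_i^\sigma)+J_sr_\sigma+J_cr_{\sigma'} .$$

Here $\sigma\in\{1,2\}$, $\sigma'$ is the other population, and $v_\sigma$ and $r_\sigma$ are mean voltages and firing rates. Voltages are reset from $+\infty$ to $-\infty$. The input $\eta$ is bounded and continuous, $g_s,g_c>0$, and $J_s,J_c$ may have either sign. We abbreviate

$$j_{s,c}=J_{s,c}/\pi,\qquad c_{s,c}=g_{s,c}-ij_{s,c},\qquad G=g_s+g_c,\qquad \delta=j_s-j_c .$$

In the thermodynamic limit, Lorentzian voltage distributions with centers $v_\sigma$ and half-widths $y_\sigma=\pi r_\sigma$ remain Lorentzian. The points $q_\sigma=v_\sigma+iy_\sigma$ of the upper half-plane obey the NMM [10,12]

$$\dot q_\sigma=q_\sigma^2-Gq_\sigma+\eta+I_\sigma,\qquad I_\sigma=\operatorname{Re}(c_sq_\sigma+c_cq_{\sigma'}). \tag{2}$$

In particular, $\dot y_\sigma=(2v_\sigma-G)y_\sigma$. "Almost every" refers to Lebesgue measure on this four-dimensional phase space. For $\lambda>0$, the model is invariant under

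$$(q,g,J,\eta,t)\mapsto(\lambda q,\lambda g,\lambda J,\lambda^2\eta,t/\lambda). \tag{3}$$

Thus, at fixed synaptic strengths, large $\eta$ means weak coupling.

The Kuramoto order parameters are $Z_\sigma=R_\sigma e^{i\psi_\sigma}=(1+iq_\sigma)/(1-iq_\sigma)$, and we put $\Psi=\psi_1-\psi_2$. We measure the departure from synchrony by

$$\Phi=|1-\bar Z_1Z_2| .$$

This quantity is at least as large as each of $1-R_1$, $1-R_2$, $|Z_1-Z_2|$ and $|\sin\Psi|$. Hence $\Phi\to0$ means that both populations synchronize, in phase with each other.

## III. Derivation of the synchronization bound

We compare two growth rates: that of phase-space volume, and that of the distance between the populations. If volume grows too fast, it can only be accommodated near $\Phi=0$. Throughout, $C$ denotes a constant that may change from line to line.

### A. Expansion of hyperbolic volume

Consider the measure

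$$dm=\prod_\sigma\frac{dv_\sigma\,dy_\sigma}{y_\sigma^2}=\prod_\sigma\frac{4\,d^2Z_\sigma}{(1-R_\sigma^2)^2}.$$

Population $\sigma$ contributes

$$\partial_{v_\sigma}\dot v_\sigma+y_\sigma^2\,\partial_{y_\sigma}(\dot y_\sigma/y_\sigma^2)=(2v_\sigma-G+g_s)-(2v_\sigma-G)=g_s$$

to the divergence with respect to $m$. The flow $\varphi_t$ from time $0$ to time $t$ therefore multiplies $m$ by exactly $e^{2g_st}$.

### B. Distance between the populations

Let $D$ be the hyperbolic distance between $q_1$ and $q_2$, and set

$$S=\cosh^2\frac D2=\frac{|q_1-\bar q_2|^2}{4y_1y_2}=\frac{\Phi^2}{(1-R_1^2)(1-R_2^2)}. \tag{4}$$

The derivative of $q_1-\bar q_2$ is $(q_1+\bar q_2-G)(q_1-\bar q_2)+I_1-I_2$. It follows that

$$\frac{d}{dt}\log S=2\,\frac{(g_s-g_c)(v_1-v_2)^2+\delta(v_1-v_2)(y_1-y_2)}{(v_1-v_2)^2+(y_1+y_2)^2}. \tag{5}$$

The input and the common part of the chemical coupling have dropped out, and the right side is bounded. Since $|y_1-y_2|\le y_1+y_2$, it is at most twice the largest eigenvalue of the form $(g_s-g_c)\xi_1^2+|\delta|\xi_1\xi_2$. Thus

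$$S(t)\le S(0)e^{\mu t},\qquad \mu=g_s-g_c+\sqrt{(g_s-g_c)^2+\delta^2}. \tag{6}$$

This also gives global existence. The function $N_\sigma=(1+|q_\sigma|^2)/y_\sigma$ has compact sublevel sets in the half-plane, and

$$\left|\frac{\dot N_\sigma}{N_\sigma}\right|=\frac{|2v_\sigma(\eta-1+I_\sigma)+G(1-|q_\sigma|^2)|}{1+|q_\sigma|^2}\le C\left(1+\frac{|q_1||q_2|}{1+|q_\sigma|^2}\right). \tag{7}$$

Because $|q_{\sigma'}/q_\sigma|\le e^D\le4S$, the right side stays bounded on finite time intervals.

### C. Convergence to in-phase synchrony

Fix $0<p<1$ and define

$$U=\Phi^{1+3p}S^{-1-p},\qquad \tilde U=(1+|q_1|+|q_2|)\,U .$$

By Eq. (4),

$$U\,dm=16\left[\Phi\,(1-R_1^2)(1-R_2^2)\right]^{p-1}d^2Z_1\,d^2Z_2 .$$

Since $\Phi\ge|\sin\Psi|$, the integral of $[\Phi(1-R_2^2)]^{p-1}$ over $Z_2$ is bounded uniformly in $Z_1$. Moreover, $1+|q_1|\le4/|1+Z_1|$, whose integral over $\psi_1$ is $O(\log[2/(1-R_1)])$. The remaining integral over $R_1$ converges. The term with $|q_2|$ is symmetric, so $\int\tilde U\,dm<\infty$.

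Next, $1-R_\sigma^2=4/(N_\sigma+2)$. Equations (4), (5) and (7) then give $|\dot U|\le C\tilde U$ along solutions. For $0<\lambda<2g_s$, the expansion of volume yields

$$\int dm\int_0^\infty\left|\frac{d}{dt}\left(e^{\lambda t}\,U\circ\varphi_t\right)\right|dt\le C\int_0^\infty e^{(\lambda-2g_s)t}\,dt\int\tilde U\,dm<\infty .$$

Hence $e^{\lambda t}U$ is bounded along almost every solution. With Eq. (6), we obtain

$$\Phi(t)^{1+3p}=O\!\left(e^{[(1+p)\mu-\lambda]t}\right).$$

Let $p\to0$ and $\lambda\to2g_s$ along a sequence. The limiting decay rate is

$$\kappa=2g_s-\mu=g_s+g_c-\sqrt{(g_s-g_c)^2+(J_s-J_c)^2/\pi^2}, \tag{8}$$

which is positive exactly when Eq. (1) holds. We have proved the following result.

**Theorem 1.** *Let $g_s,g_c>0$, let $\eta(t)$ be bounded and continuous, and assume Eq. (1). For almost every initial condition of Eq. (2), and every $\kappa'<\kappa$,*

$$(1-R_1)+(1-R_2)+|Z_1-Z_2|=O(e^{-\kappa't})\qquad(t\to\infty).$$

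In particular, no chimera attracts a set of positive measure when $J_s=J_c$. This includes purely electrical coupling of any strength.

## IV. Chimera states in the exact mean-field model

To show that Eq. (1) is sharp, we need solutions with $y_2=0$. The mean fields of population 2 then diverge at each collective spike, which Ref. [1] identifies as an obstacle to using the NMM. We first remove this singularity, and then compute the product of the multipliers of a chimera. From now on, $\eta$ is smooth in time and in any parameters.

### A. Passage through a collective spike

Near a spike of population 2, put

$$u=-1/q_2=x+iw,\qquad \hat v=v_1+\operatorname{Re}(c_c\log u),\qquad 0\le\arg u\le\pi .$$

Equation (2) becomes

$$\begin{aligned}
\dot u&=1+u\Gamma,\qquad \frac{d}{dt}\log w=2\operatorname{Re}\Gamma-G,\qquad \dot y_1=(2v_1-G)y_1,\\
\dot{\hat v}&=v_1^2-y_1^2+\eta-g_cv_1+j_sy_1+\operatorname{Re}(c_c\Gamma),
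\end{aligned} \tag{9}$$

where $v_1=\hat v-\operatorname{Re}(c_c\log u)$ and

$$\Gamma=G+(\eta+g_cv_1+j_cy_1)u-\tfrac12\left(c_s+\bar c_s\,u/\bar u\right).$$

The pole has canceled, and only logarithms remain. For $y_2=0$, we continue a solution through $x=0$ by keeping $\hat v$ and $y_1>0$ finite and continuous. Equivalently, $v_1+g_c\log|x|$ jumps by $J_c$.

This rule is the limit of the NMM. To see this, write $w=w_0e^\ell$, where $w_0$ is the initial value of $y_2$. Restrict $(\hat v,\log y_1,\ell,t)$ and the parameters to a compact set. For small $w_0$ and $|x|\le x_0\ll1$, we have $\dot x=1+O(|u\log u|)$, so $x$ can serve as the independent variable.

The operator $\partial_\ell=w\partial_w$ and its powers map $\log u$ and $u/\bar u$ to bounded functions. Hence the resulting vector field, and each of its derivatives in the dependent variables and parameters, is bounded by $C(1+\log^2|x|)$ uniformly in $w_0$. They all converge as $w_0\to0$ for $x\ne0$. The bound is integrable, so solutions stay in the compact set if $x_0$ is small. Gronwall's inequality and dominated convergence then show that the map from $x=-x_0$ to $x=x_0$ converges with all these derivatives.

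Between spikes, Eq. (2) is smooth up to $y_2=0$. Composing the two kinds of maps gives the following statement.

**Lemma 1.** *Take a solution with $y_2=0$ on a finite time interval, with finitely many spikes and none at the endpoints. Near it, the flow of Eq. (2) has the form*

$$(\xi,y_2)\mapsto\big(\mathcal P(\xi;y_2),\,y_2\Lambda(\xi;y_2)\big),\qquad \xi=(v_1,y_1,v_2).$$

*As $y_2\to0$, both $\mathcal P$ and $\Lambda$ converge locally uniformly, with all derivatives in $\xi$ and in the parameters. The limit of $\mathcal P$ is the flow with $y_2=0$. The same holds for maps between transverse sections away from spikes.*

By a *chimera* we now mean a periodic solution with $y_2=0$ and $0<y_1<\infty$, in which population 2 fires. The rate of population 2 is then a train of delta pulses, while that of population 1 is continuous and positive.

Let $\mathcal P$ be the Poincaré map of a chimera within $y_2=0$, or its period map if the input is periodic. We call the chimera *stable* if $\Lambda$ and the eigenvalues of $D\mathcal P$ lie inside the unit circle. In that case $\mathcal P$ is a local contraction in a suitable norm. By Lemma 1, a small neighborhood that includes $y_2>0$ is mapped into itself, $y_2$ decays geometrically, and $\xi$ converges to the fixed point. A stable chimera thus attracts an open set of initial conditions of Eq. (2), on which $\Phi\not\to0$.

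### B. Multipliers of a chimera

For $y_2=0$, write $q_1=v+iy$ and define an angle $\chi$, modulo $\pi$, by $\tan\chi=(v_2-v)/y$. Equation (2) becomes

$$\begin{aligned}
\dot\chi&=y+(g_s-g_c)\sin\chi\cos\chi-\delta\cos^2\chi,\\
\dot y&=(2v-G)y,\\
\dot v&=v^2-y^2+\eta+(j_s+g_c\tan\chi)\,y .
\end{aligned} \tag{10}$$

Spikes occur at $\chi=\pi/2$. Since $|\cos\chi|=y|x|/|1+xq_1|$, the variable $v+g_c\log|\cos\chi|$ jumps there by $J_c$.

The divergence of Eq. (10) with respect to $d\chi\,dv\,dy/y^2$ is $2Q$, where

$$Q=g_s\cos^2\chi+\delta\sin\chi\cos\chi+g_c\sin^2\chi .$$

Spikes add no factor to Liouville's formula. Indeed, in the coordinates $(x,\hat v,y)$ this measure has the continuous density $1/(y|1+xq_1|^2)$, and the passage map tends to the identity in $C^1$ as $x_0\to0$.

Furthermore, as $y_2\to0$ the right side of Eq. (5) converges boundedly to $2(g_s-Q)$, while $y_2S$ has the same limit at both ends of a period $T$. We conclude that

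$$\det D\mathcal P=\exp\left(2\int_0^TQ\,dt\right),\qquad \Lambda=e^{-2g_sT}\det D\mathcal P . \tag{11}$$

Stability within $y_2=0$ therefore implies $\Lambda<1$.

Equation (1) says precisely that the quadratic form $Q$ is positive definite. To reach the threshold, we must keep $\chi$ near the minimum of $Q$ most of the time, and distribute the resulting contraction among all multipliers.

## V. Chimera states near the threshold in inhibitory populations

We first average the NMM and expand the result near synchrony. We then choose an input that stabilizes a chimera, and finally transfer that chimera back to Eq. (2).

### A. Weak coupling and the Kuramoto model

Multiply all four couplings by a small parameter $\epsilon$, and take

$$\eta=1+\epsilon\eta_1,\qquad \eta_1=\Omega(\tau)+2\operatorname{Im}\left[F(\tau)e^{2it}\right],\qquad \tau=\epsilon t .$$

In terms of the order parameters, Eq. (2) reads

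$$\dot Z_\sigma=2iZ_\sigma+\frac\epsilon2\left[i(1+Z_\sigma)^2(I_\sigma+\eta_1)+G(1-Z_\sigma^2)\right]. \tag{12}$$

For $R_1,R_2<1$, insert $q=i(1-2Z+2Z^2-\cdots)$, pass to the frame rotating with $e^{2it}$, and average over $0\le t\le\pi$. With primes denoting $d/d\tau$, the result is

$$Z_\sigma'=i(j_s+j_c+\Omega)Z_\sigma+\tfrac12\left(h_\sigma-\bar h_\sigma Z_\sigma^2\right),\qquad h_\sigma=c_sZ_\sigma+c_cZ_{\sigma'}+F . \tag{13}$$

For $F=\Omega=0$, these are the Ott–Antonsen equations [18] of the KM of Ref. [1], with $c_{s,c}=K_{s,c}e^{-i\alpha_{s,c}}$.

Theorem 1 also holds for that model. Common rotations preserve $m$ and $S$, so averaging preserves the divergence $2g_s$ and the bounds on the derivative of $\log S$. The derivative of $\log(1-R_\sigma^2)$ is bounded, and Section III C applies with

$$\kappa=K_s\cos\alpha_s+K_c\cos\alpha_c-\left|K_se^{i\alpha_s}-K_ce^{i\alpha_c}\right| .$$

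For the model of Ref. [4], where $K_s+K_c=1$ and $\alpha_s=\alpha_c=\alpha$, the condition is $|K_s-K_c|<\cos\alpha$.

### B. Dynamics near synchrony

Fix $\Delta>2\sqrt{g_sg_c}$, and take $j_c=-L$ and $j_s=-L-\Delta$ with $L$ large. On $R_2=1$, put

$$R_1=1-a/L,\qquad \Psi=-b/L,\qquad \psi=\psi_2 .$$

The input enters through $f(\psi,\tau)=\Omega+\operatorname{Im}(Fe^{-i\psi})$, which can be any real trigonometric polynomial of first order in $\psi$. In polar form, Eq. (13) is

$$R_\sigma'=\frac{1-R_\sigma^2}{2}\operatorname{Re}(h_\sigma e^{-i\psi_\sigma}),\qquad \psi_\sigma'=j_s+j_c+\Omega+\frac{1+R_\sigma^2}{2R_\sigma}\operatorname{Im}(h_\sigma e^{-i\psi_\sigma}).$$

Up to terms that are $O(1/L)$ in $C^1$ on compact sets, this gives

$$a'=a(b-G+\partial_\psi f),\qquad b'=a(\Delta-a)+(\partial_\psi f-2g_c)b,\qquad \psi'=f-a. \tag{14}$$

First let $f=0$. If $\Delta^2>8g_cG$, the $(a,b)$ system has an equilibrium with $b=G$, $a(\Delta-a)=2g_cG$ and $a>\Delta/2$. Its Jacobian has trace $-2g_c$ and determinant $a(2a-\Delta)>0$, so it is a hyperbolic sink.

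To cover every $\Delta>2\sqrt{g_sg_c}$, choose $0<\beta<g_c$ so close to $g_c$ that $\Delta^2>4(2g_c-\beta)(G-\beta)$. Put $b_*=G-\beta$, and let $a_*>0$ solve $a_*(\Delta-a_*)=(2g_c-\beta)b_*$. For

$$f=a_*+\beta\sin\psi+k(\tau)(1-\cos\psi),$$

the point $(a_*,b_*,0)$ is an equilibrium of Eq. (14), whatever the function $k$.

### C. Stabilization by a modulated input

The linearization at this equilibrium is

$$\hat a'=a_*(\hat b+k\psi),\qquad \hat b'=(\Delta-2a_*)\hat a+(\beta-2g_c)\hat b+b_*k\psi,\qquad \psi'=\beta\psi-\hat a .$$

Set $A=a_*^2+b_*^2$, $\nu=G+2(g_c-\beta)$ and $W=A\psi+b_*\hat a-a_*\hat b$. Differentiating gives the equivalent system

$$\psi''-G\psi'+\mathcal K(\tau)\psi=W,\qquad W'=-\nu W+C_0\psi . \tag{15}$$

Here $C_0=(\nu+\beta)A>0$, and $\mathcal K=a_*k+\beta b_*+A$ is at our disposal. We choose

$$\mathcal K=\frac{G^2}{4}-\frac{\rho''}{\rho}+\frac{k_0}{\rho^2},\qquad \rho=1+\rho_1\cos\omega\tau,\qquad 0<\rho_1<1 .$$

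Substitute $\psi=e^{G\tau/2}\rho\,\xi_1$, $\xi_2=\rho^2\xi_1'$ and $W=e^{G\tau/2}\xi_3$. With $3n=\nu+G/2$, Eq. (15) becomes

$$\xi_1'=\xi_2/\rho^2,\qquad \xi_2'=-k_0\xi_1+\rho\,\xi_3,\qquad \xi_3'=C_0\rho\,\xi_1-3n\,\xi_3 .$$

Let $M$ be the time average of $\rho^{-2}$. The averaged matrix $\mathcal A$ of this system has the characteristic polynomial

$$(\lambda+3n)(\lambda^2+Mk_0)-C_0M .$$

Since $M\to\infty$ as $\rho_1\to1$, we can arrange that $C_0M=8n^3+2n\omega_0^2$ for some $\omega_0>0$. Taking $Mk_0=3n^2+\omega_0^2$ turns the polynomial into $(\lambda+n)[(\lambda+n)^2+\omega_0^2]$.

Over the period $T_0=2\pi/\omega$, the monodromy matrix of Eq. (15) is conjugate to $e^{GT_0/2}[\mathrm{Id}+T_0\mathcal A+O(T_0^2)]$. Its three multipliers therefore have modulus

$$1-(n-G/2)T_0+O(T_0^2).$$

As $n-G/2=\tfrac23(g_c-\beta)>0$, we can fix $\omega$ so large that they lie inside the unit circle. By the implicit function theorem, for every sufficiently large $L$, Eq. (13) has an exponentially stable $T_0$-periodic solution within $R_2=1$. Along it, $R_1<1$ and $\psi_2$ is close to $0$.

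### D. Chimera states of the QIF model

Fix such an $L$. At $\epsilon=0$, the time-$\pi$ map of Eq. (12) is the identity. For $R_2<1$, its derivative with respect to $\epsilon$ is $\pi$ times the vector field (13). By Lemma 1, the map is smooth on $R_2=1$ for $R_1<1$ and $|\psi_2|<\pi$, and this derivative passes to the limit $R_2\to1$.

The time-$\pi$ map is thus an Euler step of length $\pi\epsilon$ for Eq. (13), with an error $O(\epsilon^2)$ in $C^1$. Take $\epsilon=T_0/(\pi N)$ with $N$ an integer, so that $\eta$ has period $\pi N$. As $N\to\infty$, the composition of $N$ steps converges in $C^1$ to the period map of Eq. (13) near its stable fixed point. For large $N$, it has a nearby fixed point whose multipliers lie inside the unit circle. Equation (11) gives $\Lambda<1$.

For $f=0$, we use the section $\psi_2=0$ instead. The return map is a single Euler step for $(R_1,\Psi)$, with the same error. The sink of Section V B persists for large $L$, and so yields a stable chimera for all small $\epsilon$.

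In both cases, Eq. (3) with $\lambda=1/\epsilon$ restores the prescribed couplings. This proves the following converse to Theorem 1.

**Theorem 2.** *Let $g_s,g_c>0$ and $\Delta>2\sqrt{g_sg_c}$, and put $J_c=-\pi L$ and $J_s=-\pi(L+\Delta)$. For every sufficiently large $L$, there is a smooth, positive, periodic input for which Eq. (2) has a stable chimera. Its relative modulation can be made arbitrarily small. If $\Delta>\sqrt{8g_c(g_s+g_c)}$, every sufficiently large constant input also gives a stable chimera.*

## VI. Chimera states near the threshold for constant input

For constant input, Theorem 2 misses the threshold by the factor $\sqrt{2(1+g_c/g_s)}$. We now show that the constant in Eq. (1) is nevertheless optimal. We use strong excitation, under which the interval between bursts depends sensitively on their height.

Fix $\gamma>1$ and put $d=\sqrt{8\gamma}$. With a new small parameter $\varepsilon$, take $\eta=0$, $j_s=1$ and

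$$g_c=\frac{\varepsilon\,e^{-1/(2\varepsilon^2)}}{\sqrt{2\pi}},\qquad g_s=\frac{2\varepsilon^2}{\gamma}\,g_c,\qquad \delta=d\,\varepsilon g_c=2\gamma\sqrt{g_sg_c}. \tag{16}$$

Introduce $P=v/\sqrt y$ and $H=P^2+y-\log y$. Between spikes, Eq. (10) gives

$$\dot P=\sqrt y\,(1-y+g_c\tan\chi)+\frac{GP}{2},\qquad \dot H=G(P^2+1-y)+2g_cP\sqrt y\,\tan\chi . \tag{17}$$

We cut each cycle at the sections

$$\Sigma_\pm=\{P=\pm P_*,\ y<1/2\},\qquad P_*^2=\varepsilon^{-2}-10\log(1/\varepsilon).$$

On them we use coordinates $(E,z)$, defined by $H=\varepsilon^{-2}+2E$ and $\chi=\varepsilon z$ modulo $\pi$. These range over a fixed compact set, so $y$ is of order $\varepsilon^{10}$ on $\Sigma_\pm$. Errors in the maps below are in the $C^1$ norm with respect to $(E,z)$.

### A. The quiet phase

From $\Sigma_-$ to $\Sigma_+$, we have $|P|\le P_*$ and $y=e^{P^2-H+y}=O(\varepsilon^{10})$. Writing $\mathcal N$ for the standard Gaussian density,

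$$g_c/\sqrt y=\varepsilon e^E\mathcal N(P)\left[1+O(\varepsilon^{10})\right].$$

Since $P\mathcal N(P)$ is bounded, $\dot P=\sqrt y\,[1+O(\varepsilon)]$. Using $P$ as the independent variable in Eqs. (10) and (17), we find

$$\begin{aligned}
\frac{dE}{dP}&=\frac\varepsilon2\,e^E(1+P^2)\,\mathcal N(P)\,[1+O(\varepsilon)]+O(g_c),\\
\frac{dz}{dP}&=-\varepsilon e^E\mathcal N(P)\,[z+d+O(\varepsilon)]+O(\varepsilon^4).
\end{aligned}$$

These estimates persist under differentiation in $E$ and $z$, because $\partial_E\log y=-2/(1-y)$. The interval of integration has length less than $2/\varepsilon$, and the Gaussian tails beyond it are exponentially small. The map from $\Sigma_-$ to $\Sigma_+$ is therefore

$$(E,z)\mapsto\left(E+\varepsilon e^E,\ z-\varepsilon e^E(z+d)\right)+O(\varepsilon^2). \tag{18}$$

During this phase, $Q=g_c\varepsilon^2[2/\gamma+d\,z+z^2+O(\varepsilon^2)]$. Hence

$$\int_{\rm quiet}Q\,dt=\varepsilon^3e^E\left[2/\gamma+d\,z+z^2+O(\varepsilon)\right]. \tag{19}$$

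### B. The burst

We first follow the solution from $\Sigma_+$ to $\Sigma_-$ with $g_s=g_c=\delta=0$. Then $H$ is constant except at the spike, where $v$ jumps by $\pi$. Let $\theta=\arg q_1$, $B=P^2+y$ and $\phi=\chi-\theta$. From $\dot q_1=q_1^2+y$ and $\dot\chi=y$, we obtain

$$y=B\sin^2\theta,\qquad B-\log B=H+2\log\sin\theta,\qquad \dot\theta=y\left(1-\frac1B\right),\qquad \frac{d\phi}{d\theta}=\frac1{B-1}.$$

The angle $\theta$ starts at a distance of order $\varepsilon^6$ from $0$, and ends at such a distance from $\pi$. Thus $B=\varepsilon^{-2}+O(|\log\varepsilon|)$, with $\partial B/\partial H=O(1)$ at fixed $\theta$. It follows that $d\phi/d\theta=\varepsilon^2+O(\varepsilon^3)$.

The spike occurs at $\theta+\phi=\pi/2$. Just before it,

$$\phi_-=\varepsilon z+\frac\pi2\varepsilon^2+O(\varepsilon^3),\qquad \frac vy=\tan\phi_-,\qquad \frac1y=\varepsilon^2+O(\varepsilon^3).$$

The jump of $v$ gives

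$$\tan\phi_+=\tan\phi_-+\pi/y,\qquad H_+-H_-=2\pi\tan\phi_-+\pi^2/y .$$

So the spike adds $\pi\varepsilon^2+O(\varepsilon^3)$ to $\phi$, and the rest of the burst adds $\pi\varepsilon^2/2+O(\varepsilon^3)$. The map from $\Sigma_+$ to $\Sigma_-$ is

$$(E,z)\mapsto(E+\pi\varepsilon z,\ z+2\pi\varepsilon)+O(\varepsilon^2). \tag{20}$$

We now restore the couplings (16). Use $\chi$ as the independent variable, and replace $v$ by $\tilde v=v+g_c\log|\cos\chi|$ in the definition of $P$. Then

$$\dot{\tilde v}=v^2-y^2+y+g_c(y-\dot\chi)\tan\chi ,$$

and the last term has no pole, by Eq. (10). The unperturbed equations are

$$\frac{d\log y}{d\chi}=\frac{2P}{\sqrt y},\qquad \frac{dP}{d\chi}=\frac{1-y}{\sqrt y}. \tag{21}$$

Within unit distance of the unperturbed burst in $(\log y,P)$, the quantities $y$, $1/y$ and $|P|$ are bounded by powers of $1/\varepsilon$. The perturbation of Eq. (21), and its first derivatives in $(\log y,P)$, are therefore at most

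$$g_c\,\varepsilon^{-C}\left(1+\log^2|\cos\chi|\right),$$

which is integrable in $\chi$. The jump $P\mapsto P+\pi(1-\delta)/\sqrt y$ occurs at the fixed value $\chi=\pi/2$. It has bounded derivatives and is perturbed by $O(g_c)$.

The first two derivatives of the vector field (21) are bounded by $C(1+|P|+y)/\sqrt y$. The integral of this bound along the burst is $O(1/\varepsilon)$:

- Where $y\le1$, we have $|P|\ge1$. The integral is then bounded by a multiple of the variation of $\log y$, which is $O(|\log\varepsilon|)$.
- Where $y\ge1$, the integrand is $O(1/\varepsilon)$ and the range of $\chi$ is bounded.

By Gronwall's inequality, the solution and its first variations change by at most $g_ce^{C/\varepsilon}$. The sections are crossed with $dP/d\chi$ of order $\varepsilon^{-5}$, so returning to the coordinates $(E,z)$ costs only further powers of $1/\varepsilon$. By Eq. (16), the total error is smaller than every power of $\varepsilon$. Hence Eq. (20) also holds for the full system.

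Finally, the burst lasts a time $O(\varepsilon^{-10})$, and $|Q|\le Cg_c$. Its contribution to $\int Q\,dt$ is exponentially small.

### C. Stability of the chimera

Composing Eqs. (18) and (20) gives the return map

$$\mathcal P=\mathrm{id}+\varepsilon X+O(\varepsilon^2),\qquad X(E,z)=\left(e^E+\pi z,\ 2\pi-e^E(z+d)\right).$$

The zeros of $X$ satisfy $e^E=-\pi z$ and $z^2+d\,z+2=0$. Since $d^2>8$, there is one with $-\sqrt2<z_*<0$. There,

$$DX=\begin{pmatrix}-\pi z_*&\pi\\-2\pi&\pi z_*\end{pmatrix}$$

has the eigenvalues $\pm i\pi\sqrt{2-z_*^2}$. For small $\varepsilon$, the map $\mathcal P$ therefore has a fixed point within $O(\varepsilon)$ of this zero, with a nonreal conjugate pair of multipliers.

The expansion of $\mathcal P$ is too coarse to determine their modulus, but the exact identity (11) supplies it. Using Eq. (19) and $z_*^2+d\,z_*=-2$, we find

$$\log\det D\mathcal P=-4\pi|z_*|\left(1-\frac1\gamma\right)\varepsilon^3+O(\varepsilon^4)<0 .$$

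Both multipliers lie inside the unit circle, and $\Lambda<1$. By Lemma 1, this stable chimera persists for small $\eta>0$. The ratio $g_s/g_c=2\varepsilon^2/\gamma$ takes every sufficiently small positive value, and Eq. (3) adjusts the overall scale. We have proved our last result.

**Theorem 3.** *For every $\gamma>1$ there is $\rho_0>0$ with the following property. If $0<g_s<\rho_0g_c$, there are couplings $J_s>J_c>0$ with*

$$J_s-J_c=2\pi\gamma\sqrt{g_sg_c}$$

*such that Eq. (2) has a stable chimera for every sufficiently small constant input $\eta>0$.*

The three theorems also determine how the threshold scales under constant input. Let $J_*(g_s,g_c)$ be the infimum of $|J_s-J_c|$ over all chemical couplings and constant inputs $\eta>0$ that admit a stable chimera. Apply Theorem 3 with $\gamma=2$ when $g_s<\rho_0g_c$, and the last part of Theorem 2 otherwise. Together with Theorem 1, this gives an absolute constant $C$ such that

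$$2\pi\sqrt{g_sg_c}\le J_*(g_s,g_c)\le C\sqrt{g_sg_c}\qquad\text{for all }g_s,g_c>0 .$$

Letting $\gamma\to1$ in Theorem 3 shows that $J_*/\sqrt{g_sg_c}\to2\pi$ as $g_s/g_c\to0$.

## VII. Conclusions

Reference [1] found that chimeras in weakly coupled QIF populations need chemical synapses. In the exact NMM with $g_s,g_c>0$, this requirement takes a quantitative form that holds at every coupling strength: self- and cross-chemical couplings must differ by at least $2\pi\sqrt{g_sg_c}$. Below that value, no common chemical coupling and no bounded, continuous common input can prevent almost every state from synchronizing. Above it, a suitable choice of the two produces a stable chimera. The constant $2\pi$ remains optimal when the input is required to be constant.

The examples near the threshold are extreme. Their partially synchronized population fires in narrow bursts, and their chemical couplings far exceed the electrical ones, exponentially so in Section VI. Their basins contain open sets, but we have not estimated their size.

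We have not treated equality in Eq. (1). For constant input, the exact value of $J_*$ at a fixed conductance ratio remains open, as does the optimal constant for purely inhibitory networks. Finally, all our results concern infinite populations with Lorentzian voltage distributions. Identical oscillators have further constants of motion [19], and it would be interesting to know whether finite populations, or other distributions, have the same threshold.

## Data availability

This work is analytical and uses no data or numerical computation.

## References

1. P. Clusella, B. Pietras and E. Montbrió, "Kuramoto model for populations of quadratic integrate-and-fire neurons with chemical and electrical coupling," Chaos **32**, 013105 (2022); arXiv:2110.07665.
2. Y. Kuramoto and D. Battogtokh, Nonlinear Phenom. Complex Syst. **5**, 380 (2002).
3. E. Montbrió, J. Kurths and B. Blasius, Phys. Rev. E **70**, 056125 (2004).
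4. D. M. Abrams, R. Mirollo, S. H. Strogatz and D. A. Wiley, Phys. Rev. Lett. **101**, 084103 (2008).
5. E. A. Martens, C. Bick and M. J. Panaggio, Chaos **26**, 094819 (2016).
6. E. A. Martens, M. J. Panaggio and D. M. Abrams, New J. Phys. **18**, 022002 (2016).
7. P. Pomés, B. Pietras and E. Montbrió, "Synchronization modes in bipartite oscillator networks," arXiv:2606.20345 (2026).
8. D. Pazó and E. Montbrió, Phys. Rev. X **4**, 011009 (2014).
9. I. Ratas and K. Pyragas, Phys. Rev. E **96**, 042212 (2017).
10. E. Montbrió, D. Pazó and A. Roxin, Phys. Rev. X **5**, 021028 (2015).
11. C. R. Laing, SIAM J. Appl. Dyn. Syst. **14**, 1899 (2015).
12. B. Pietras, F. Devalle, A. Roxin, A. Daffertshofer and E. Montbrió, Phys. Rev. E **100**, 042412 (2019).
13. S. A. Marvel, R. E. Mirollo and S. H. Strogatz, Chaos **19**, 043104 (2009).
14. B. Chen, J. R. Engelbrecht and R. Mirollo, J. Phys. A **50**, 355101 (2017).
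15. A. Rantzer, Syst. Control Lett. **42**, 161 (2001).
16. P. Monzón and F. Paganini, "Global considerations on the Kuramoto model of sinusoidally coupled oscillators," Proc. 44th IEEE Conference on Decision and Control (2005).
17. S. M. Meerkov, IEEE Trans. Autom. Control **25**, 755 (1980).
18. E. Ott and T. M. Antonsen, Chaos **18**, 037113 (2008).
19. A. Pikovsky and M. Rosenblum, Phys. Rev. Lett. **101**, 264103 (2008).
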